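# A lower bound of 4 − ε for minimum-latency car-sharing with large fixed capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the car-sharing problem $\mathrm{CS}_{lat}$, each of $n$ cars serves $a$ requests, each with a pick-up and a drop-off location, and the sum of the drop-off times is minimized. Luo and Spieksma gave a $5/3$-approximation for $a=2$ and an $a$-approximation in general. We prove that for every $\varepsilon>0$ and every sufficiently large fixed $a$, there is no polynomial-time $(4-\varepsilon)$-approximation unless P = NP. This holds even if all cars start at one location, all travel times between distinct locations equal 1, and the algorithm may give a car more than $a$ requests. Under these three conditions the constant 4 is exact: we give a matching algorithm. With exactly $a$ requests per car, we obtain ratio 14 when all cars start at one location, and ratio $O(\log a)$ in general. All our algorithms run in polynomial time for fixed $a$.

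## 1 Introduction

We study the following problem of Luo and Spieksma [12]. There are $n$ cars and $an$ requests in a metric space, where $a\ge2$. Car $k$ starts at $d_k$, and request $i$ asks for a ride from $s_i$ to $t_i$. Every car receives exactly $a$ requests and may carry them simultaneously. The latency of a request is the time at which it is dropped off, and $\mathrm{CS}_{lat}$ asks to minimize the total latency. Two restrictions and one relaxation play a role below.

- **Common start.** All cars start at the same location.
- **Uniform travel times.** The travel time between any two distinct locations is 1.
- **Overloading.** The algorithm may give a car any number of requests. It is still compared with the best solution that has $a$ requests per car.

**Motivation.** The transportation algorithm of [12] has ratio $a$ for $\mathrm{CS}_{lat}$. For $a=2$, combining it with an algorithm that first pairs the requests gives ratio $5/3$. One may hope that a good way of grouping requests gives a similarly small ratio for every capacity. We show that grouping improves on $a$ considerably, but that no ratio below 4 holds for all capacities unless P = NP.

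**Related work.** Bei and Zhang [2] introduced the problem with $a=2$ and total travel time as the objective. The latency objective is studied in [12] and in the journal paper [13]. As noted in [12], arguments of Goossens et al. [8] show that it is APX-hard for $a=2$. We know of no stronger lower bound for $\mathrm{CS}_{lat}$ with fixed $a$, and of no earlier $o(a)$-approximation. Das et al. [5] give constant ratios for the latency of taxi-like rides when the number of requests per vehicle is not limited.

More is known for total travel time. Following Luo et al. [11], Zhao, Xiao and Su [19] obtained ratio $O(\sqrt a)$ for all $a$. Zhao and Xiao [18] proved superconstant lower bounds for the related Dial-a-Ride problem under the Exponential Time Hypothesis. Their bounds concern route length, and their capacity grows with the input. Like them, and like Gupta et al. [9], we use the connection between short routes and dense subgraphs of the graph of requests.

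The closest result to ours is the $(4-\varepsilon)$-hardness of min sum set cover, due to Feige, Lovász and Tetali [7]. We take from them the idea of weighting copies of Feige's set system [6] by $1/j^2$. The difficulty is to express a set system by requests. An element lies in many sets, whereas a request has only two locations. Identifying locations to make sets overlap can create cheap routes that correspond to no set. Our main ingredient is a product of point-line incidence graphs in which such routes gain almost nothing.

**Our results.** The main result is Theorem 8, which gives all lower bounds in Table 1. These assume P ≠ NP and hold for every fixed $a\ge a_0(\varepsilon)$. The upper bounds hold for every $a\ge2$ and are achieved by deterministic algorithms that are polynomial for fixed $a$.

| Setting | Lower bound | Ratio from [12] | Our ratio |
|---|---|---|---|
| Common start, uniform, overloading | $4-\varepsilon$ | $a$ | $4$ (Theorem 9) |
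| Common start, uniform | $4-\varepsilon$ | $a$ | $8$ (Theorem 11) |
| Common start | $4-\varepsilon$ | $a$ | $14$ (Theorem 11) |
| Arbitrary instances | $4-\varepsilon$ | $a$ | $O(\log a)$ (Theorem 13) |

*Table 1: Bounds for $\mathrm{CS}_{lat}$.*

The constant $a_0(\varepsilon)$ is very large, so the lower bound says nothing about $a=2$.

## 2 Preliminaries

**Notation.** Let $D$ be the set of cars and $R$ the set of requests, and write $[N]=\{1,\dots,N\}$. The travel times $w(x,y)$ are nonnegative and symmetric, and satisfy the triangle inequality.

A *route* of car $k$ starts at $d_k$ and visits $s_i$ before $t_i$ for each request $i$ that it serves. Removing requests from a route and skipping their stops delays no other request. A *relaxed allocation* $M$ gives each car a route so that every request is served once. Its total latency is $wait(M)$. It is an *allocation* if every route serves exactly $a$ requests. Throughout, $M^*$ denotes an allocation of minimum total latency.

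**Label Cover.** An instance consists of a bipartite graph with sides $U,U'$ and edge set $F$, label sets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for every $e\in F$. A labeling gives each vertex of $U$ a label from $\Sigma$ and each vertex of $U'$ a label from $\Sigma'$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 1** ([1, 17]; see [6] for the regular form). *For every $\delta>0$ it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which no labeling satisfies more than $\delta|F|$ edges. This holds for instances in which all vertices on the same side have the same degree, and the degrees and the sizes of the label sets are bounded by a function of $\delta$.*

**Paper outline.** Section 3 constructs a set system and turns it into a graph. Section 4 derives the lower bound, and Section 5 gives the algorithms. Section 6 lists extensions and open questions.

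## 3 Constructions

Fix an integer $L\ge2$ and put $\gamma=1/(4L)$. The constants $B,f,Q,N,b$ introduced in this section depend only on $L$.

### 3.1 The set system

The following lemma is a form of Feige's theorem [6], with the gadget arranged as in Moshkovitz [15]. We include a proof because we need both the set sizes and the number of sets containing an element to be bounded.

**Lemma 2.** *There are integers $B,f\ge2$ with the following property. Suppose we are given a set $X$, an integer $m$ with $m\le|X|\le mB$, and partitions $\mathcal P_1,\dots,\mathcal P_f$ of $X$ into parts of size at most $B$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases, where parts may be taken from any of the partitions.*

- **(Y)** *Some $m$ parts cover $X$.*
- **(N)** *For every $z\ge0$, any family of at most $zm$ parts leaves at least $(\exp(-z)-\gamma)|X|$ elements uncovered.*

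*Proof.* Take an instance from Theorem 1 with $\delta=\gamma^3$, and let $F(v)$ be the set of edges at $v\in U'$. Let $X$ consist of all pairs $(v,\varphi)$ with $v\in U'$ and $\varphi:\Sigma'\to F(v)$. For $u\in U$ and $\sigma\in\Sigma$, define
$$S(u,\sigma)=\{(v,\varphi):\ \varphi(\pi_e(\sigma))=e\text{ for some edge }e=(u,v)\}.$$
Put $m=|U|$, so that $m\le|F|\le|X|$. The set sizes are bounded by a constant $B$, and each element lies in a bounded number of sets.

Suppose that a labeling $\lambda$ satisfies all edges. Given $(v,\varphi)$, let $(u,v)=\varphi(\lambda(v))$. Then $(v,\varphi)\in S(u,\lambda(u))$. Hence the $m$ sets $S(u,\lambda(u))$ cover $X$.

Now suppose that no labeling satisfies more than $\delta|F|$ edges, and choose at most $zm$ sets. We may assume $z\le1/\gamma$, since otherwise $\exp(-z)<\gamma$. Let $\Lambda(u)$ be the set of labels $\sigma$ for which $S(u,\sigma)$ is chosen. Let $p_{v,\tau}$ be the fraction of edges $e=(u,v)$ at $v$ with $\tau\in\pi_e(\Lambda(u))$. Put $r_v=\sum_\tau p_{v,\tau}$ and $p_v=\max_\tau p_{v,\tau}$. By regularity, the average of $r_v$ is at most $z$.

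The uncovered fraction of the elements $(v,\cdot)$ is $\prod_\tau(1-p_{v,\tau})$. Replace its factors by $\exp(-p_{v,\tau})$ one at a time. Since $0\le\exp(-p)-(1-p)\le p^2/2$ for $p\in[0,1]$, we obtain
$$\exp(-r_v)-\prod_\tau(1-p_{v,\tau})\le\sum_\tau\frac{p_{v,\tau}^2}{2}\exp(1-r_v)\le p_v\,r_v\exp(1-r_v)\le p_v.\tag{1}$$

Label each $v$ with a label $\tau_v$ attaining $p_v$. Label each $u$ with a uniformly random member of $\Lambda(u)$, or arbitrarily if $\Lambda(u)$ is empty. For a uniformly random edge $e=(u,v)$, let $I$ indicate the event $\tau_v\in\pi_e(\Lambda(u))$. If $I=1$, the edge is satisfied with probability at least $1/|\Lambda(u)|$. The Cauchy–Schwarz inequality, with $0/0=0$, gives
$$(\mathbb E\,p_v)^2=(\mathbb E\,I)^2\le\mathbb E\big[I/|\Lambda(u)|\big]\cdot\mathbb E|\Lambda(u)|\le\delta z\le\gamma^2.$$
By (1) and convexity, the uncovered fraction of $X$ is at least $\exp(-z)-\gamma$.

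It remains to form the partitions. If $|X|>mB$, or if some element lies in no set, then no labeling satisfies all edges, and we can answer directly. Otherwise, greedily color the sets with a constant number $f\ge2$ of colors so that intersecting sets get different colors. Complete each color class to a partition by adding singletons. Every singleton is contained in an original set, so (N) is preserved. ∎

### 3.2 The incidence graph

Take an instance of Lemma 2, and let $P_c(x)$ be the part of $\mathcal P_c$ containing $x$. Let $N$ be a large integer, to be fixed in Lemma 4, and put
$$b=LBN^{f-1}.$$
Let $p$ be the smallest prime exceeding both $b$ and $N|X|$. For each $c\in[f]$, fix an injection $\sigma_c:\mathcal P_c\times[N]\to\mathbb F_p$. By a *point* we mean an element of $[b]\times\mathbb F_p\subseteq\mathbb F_p^2$. We define a bipartite graph $G$ as follows.

- A **left vertex** is a triple $(x,\iota,\alpha)\in X\times[N]^f\times\mathbb F_p^f$. Its *$c$-th line* is the line in $\mathbb F_p^2$ with slope $\sigma_c(P_c(x),\iota_c)$ and intercept $\alpha_c$.
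- A **right vertex** is an $f$-tuple of points.
- A left and a right vertex are **adjacent** if, for every $c$, the $c$-th point lies on the $c$-th line.

The graph has polynomial size. Let $V$ be its set of right vertices and $E$ its set of edges. A point and a slope determine a line, so each $v\in V$ has exactly one neighbor for each pair $(x,\iota)$. We therefore identify the edges with the triples $(v,x,\iota)$. In particular,
$$|E|=|V|\,|X|\,N^f.\tag{2}$$

A *tag* is a triple $(c,P,h)$ with $c\in[f]$, $P\in\mathcal P_c$ and $h\in[N]$. An edge $(v,x,\iota)$ *agrees* with this tag if $x\in P$ and $\iota_c=h$. Equivalently, the $c$-th line of its left end has slope $\sigma_c(P,h)$.

A *block* with tag $(c,P,h)$ is specified by a line of slope $\sigma_c(P,h)$ in coordinate $c$ and by a point in every other coordinate. It contains the following vertices.

- Its right vertices have their $c$-th point on the given line, and have the given points in the other coordinates. There are $b$ of them.
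- Its left vertices have the given line as their $c$-th line, and their other lines pass through the given points. There are $|P|N^{f-1}\le b/L$ of them.

The blocks with a fixed tag partition $V$, and every edge that agrees with the tag has both ends in one of them. Put
$$n=mN|V|/b.\tag{3}$$

**Lemma 3.** *In case (Y), there are $n$ blocks such that every edge has both ends in one of them.*

*Proof.* For each part $P\in\mathcal P_c$ of the cover and each $h\in[N]$, take the $|V|/b$ blocks with tag $(c,P,h)$. Every edge agrees with one of these $mN$ tags. ∎

The next lemma is the core of the reduction. It says that a visit to a right vertex is essentially useful for only one tag, even if the car visits many times more vertices than a block contains.

**Lemma 4.** *Let $\eta=\gamma/(2L^2B)$. If $N$ is sufficiently large in terms of $L$, the following holds for every vertex set $W$ with $|W|\le2Lb$. Each right vertex of $W$ can be given one tag so that all but at most $\eta b|W|$ edges inside $W$ agree with the tag of their right end.*

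*Proof.* Let $Q$ be an integer to be chosen below. Call a line (or point) *popular in coordinate $c$* if it is the $c$-th line (or point) of more than $|W|/Q$ vertices of $W$. Each coordinate has at most $Q$ popular lines and at most $Q$ popular points. Call a block popular if the line and all points specifying it are popular in their coordinates. There are at most $fQ^f$ popular blocks.

We discard four kinds of edges inside $W$.

*Kind 1: for some $c$, neither the $c$-th line of the left end nor the $c$-th point of the right end is popular.* We count as in Kővári, Sós and Turán [10]. Fix $c$. Let $Z$ be the number of such edges, and let $Z_u$ be the number of them at the left vertex $u$. The sum $\sum_uZ_u^2$ counts ordered pairs of such edges $uv,uv'$.

There are at most $Z|W|/Q\le|W|^3/Q$ pairs in which $v$ and $v'$ have the same $c$-th point, because that point is unpopular. In every other pair, the two points determine the $c$-th line of $u$. This line is unpopular, so there are again at most $|W|^3/Q$ pairs. Hence
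$$Z^2\le|W|\sum_uZ_u^2\le2|W|^4/Q.$$
Summing over $c$, we discard at most $2Lf\sqrt{2/Q}\cdot b|W|$ edges.

*Kind 2: the left end has popular lines in two coordinates.* Fix the right end. There are at most $f^2Q^2$ choices for the two coordinates and their lines. The two slopes fix two entries of $\iota$ and confine $x$ to one part. This leaves at most $BN^{f-2}\le b/N$ pairs $(x,\iota)$. We discard at most $(f^2Q^2/N)\,b|W|$ edges.

*Kind 3: all points of the right end are popular.* There are at most $Q^f$ such right vertices, so we discard at most $Q^f|W|$ edges.

*Kind 4: the right end lies in two popular blocks.* Two distinct blocks share at most one right vertex. Indeed, if their lines are in different coordinates, then together they prescribe all $f$ points. If their lines are in the same coordinate, then either they prescribe different points in some other coordinate, or their lines are distinct and meet at most once. We discard at most $f^2Q^{2f}|W|$ edges.

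Give each right vertex of $W$ that lies in exactly one popular block the tag of that block. Tag the other right vertices arbitrarily.

Consider an edge that was not discarded. It is not of kind 1 or 3, so its left end has a popular line in some coordinate $c$. It is not of kind 2, so the other lines of its left end are unpopular. Since it is not of kind 1, the points of its right end in all coordinates other than $c$ are then popular. This line and these points specify a popular block containing the right end, and the edge agrees with the tag of that block. Since the edge is not of kind 4, this is the tag of its right end.

As $b\ge N$, the number of discarded edges is at most
$$\Big(2Lf\sqrt{2/Q}+\frac{f^2Q^2+Q^f+f^2Q^{2f}}{N}\Big)\,b|W|.$$
Choose $Q$ so that the first term in parentheses is at most $\eta/2$. Then choose $N$ so that the second is at most $\eta/2$. ∎

From now on, $N$ is fixed as in Lemma 4.

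**Lemma 5.** *In case (N), let $W_1,\dots,W_n$ be vertex sets of size at most $2Lb$ each, and write $\sum_k|W_k|=znb$. Then at least $(\exp(-z)-2\gamma)|E|$ edges lie inside none of the $W_k$.*

*Proof.* Apply Lemma 4 to every $W_k$. By (2), (3), $z\le2L$ and $m\le|X|$, the total number of exceptional edges is at most
$$\eta b\cdot znb=\eta z\,LB\,m|V|N^f\le\gamma|E|.$$

A right vertex receives one tag for each $W_k$ containing it. Thus at most $znb=zmN|V|$ tags are given in total. For $v\in V$ and $\iota\in[N]^f$, let $\mathcal F(v,\iota)$ be the family of parts $P$ such that $v$ has received a tag of the form $(c,P,\iota_c)$. Each tag contributes for a fraction $1/N$ of the vectors $\iota$. The average size of $\mathcal F(v,\iota)$ is therefore at most $zm$.

By (N) and convexity, at least $(\exp(-z)-\gamma)|E|$ edges $(v,x,\iota)$ have $x$ outside all parts of $\mathcal F(v,\iota)$. Such an edge agrees with no tag of $v$, so it can lie inside some $W_k$ only as an exceptional edge. ∎

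## 4 Inapproximability results

We build an instance of $\mathrm{CS}_{lat}$ from $G$. Put $K=(L!)^2$ and $H_L=\sum_{j=1}^L1/j$, and fix any capacity
$$a\ \ge\ a_0:=b^2\sum_{j=1}^LK/j^2.$$

- The locations are a depot $d$ and the vertices of $L$ disjoint copies $G_1,\dots,G_L$ of $G$. Travel times are uniform.
- There are $n$ cars, all at $d$.
- For every edge of $G_j$ there are $K/j^2$ requests from its left end to its right end.
- Dummy requests with $s_i=t_i=d$ bring the number of requests to $an$.

The last step is possible because (2), (3) and $|X|\le mB$ give $|E|\le nb^2/L$.

**Lemma 6.** *In case (Y), $wait(M^*)\le(1+1/L)H_L\cdot Kb|E|$.*

*Proof.* Number the blocks of Lemma 3 from 1 to $n$, and assign each edge to one block containing it. Car $k$ receives, in every copy, the requests of the edges assigned to block $k$. A block has at most $b^2$ edges, so these are at most $a$ requests. Fill the cars with the dummy requests, which have latency 0.

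For $j=1,\dots,L$, car $k$ visits first the left vertices and then the right vertices of its block in $G_j$. Every request in $G_j$ has latency at most $j(1+1/L)b$. Multiplying by the number $K|E|/j^2$ of these requests and summing over $j$ gives the bound. ∎

**Lemma 7.** *In case (N), every relaxed allocation $M$ has $wait(M)\ge(4H_L-18)\cdot Kb|E|$.*

*Proof.* For $J\in[L]$, let $C_J$ be the number of requests with latency greater than $2Jb$. Fix $J$, and let $W_{k,j}$ be the set of vertices of $G_j$ that car $k$ visits by time $2Jb$. Then $\sum_j|W_{k,j}|\le2Jb\le2Lb$. Writing $\sum_k|W_{k,j}|=z_jnb$, we get $\sum_jz_j\le2J$.

A request of $G_j$ that is dropped off by this time has both ends in some $W_{k,j}$. Lemma 5 and $2\gamma\sum_j1/j^2\le1/L$ give
$$\frac{C_J}{K|E|}\ge\sum_{j=1}^L\frac{\exp(-z_j)}{j^2}-\frac1L.\tag{4}$$
From $\exp(y)\ge1+y$ we obtain
$$\frac{\exp(-z_j)}{j^2}=\frac{\exp(2\ln(J/j)-z_j)}{J^2}\ge\frac{1+2\ln(J/j)-z_j}{J^2}\qquad(j\le J),$$
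$$\frac{\exp(-z_j)}{j^2}\ge\frac1{j^2}-\frac{z_j}{J^2}\qquad(j>J).$$
Comparison with integrals gives
$$\sum_{j\le J}\ln\frac Jj\ge J-1-\ln J,\qquad\sum_{j=J+1}^L\frac1{j^2}\ge\frac1{J+1}-\frac1{L+1}\ge\frac1J-\frac1{J^2}-\frac1L.$$
Substituting these bounds into (4) yields
$$\frac{C_J}{K|E|}\ge\frac{J+2(J-1-\ln J)-2J}{J^2}+\frac1J-\frac1{J^2}-\frac2L=\frac2J-\frac{3+2\ln J}{J^2}-\frac2L.$$

A request with latency $t$ is counted by at most $t/(2b)$ of the numbers $C_J$. Since $\sum_{J\ge1}(3+2\ln J)/J^2<7$, we conclude that
$$wait(M)\ge2b\sum_{J=1}^LC_J\ge2(2H_L-9)\,Kb|E|.\qquad∎$$

We can now prove the main result.

**Theorem 8.** *For every $\varepsilon>0$ there is an $a_0$ such that, for every fixed $a\ge a_0$, $\mathrm{CS}_{lat}$ has no polynomial-time $(4-\varepsilon)$-approximation unless P = NP. Moreover, this holds for instances with a common start and uniform travel times, even if the algorithm may return a relaxed allocation.*

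*Proof.* Choose $L$ so large that $4H_L-18>(4-\varepsilon)(1+1/L)H_L$. This determines $a_0$, and for fixed $a\ge a_0$ the instance above is built in polynomial time.

Suppose an algorithm always returns a relaxed allocation of total latency at most $(4-\varepsilon)\,wait(M^*)$. By Lemma 6, in case (Y) its output has total latency below $(4H_L-18)Kb|E|$. By Lemma 7, this is impossible in case (N). The algorithm thus distinguishes the two cases of Lemma 2. ∎

## 5 Approximation results

In this section $a$ is fixed. All routes with at most $a$ requests can then be listed in polynomial time.

### 5.1 Approximation results with overloading

We first show that the constant in the second statement of Theorem 8 cannot be increased. The algorithm starts from the usual linear program over routes, as in [14, 16], and lets each car divide its time among several routes.

**Theorem 9.** *For fixed $a$, a common start and uniform travel times, a relaxed allocation of total latency at most $4\,wait(M^*)$ can be found in polynomial time.*

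*Proof.* Let $d$ be the common start. For a route $P$ with exactly $a$ requests, let $\ell_P(i)$ be the latency of request $i$ on $P$. This is the number of moves made until $i$ is dropped off. Solve
$$\min\sum_Py_P\sum_{i\in P}\ell_P(i)\quad\text{subject to}\quad\sum_{P\ni i}y_P=1\ \ (i\in R),\qquad y\ge0.$$
The constraints imply $\sum_Py_P=n$. Put $\lambda_i=\sum_{P\ni i}y_P\ell_P(i)$ and $\lambda(A)=\sum_{i\in A}\lambda_i$. Then $\lambda(R)\le wait(M^*)$.

Serve the requests with $s_i=t_i=d$ at time 0, and let $A_1$ be the set of remaining requests. Each of them has $\lambda_i\ge1$. Put $q=1-1/(2n)$ and $\rho_j=q^{j-1}/2$. For $j=1,2,\dots$, as long as $A_j\ne\emptyset$, do the following.

1. Choose a route $P_j$ minimizing $c_j+2\lambda(A_{j+1})$, where $c_j=\sum_{i\in A_j\cap P_j}\ell_{P_j}(i)$ and $A_{j+1}=A_j\setminus P_j$.
2. Give the requests of $A_j\cap P_j$, together with the *share* $\rho_j$, to a car whose total share is currently smallest.

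Averaging over the routes with weights $y_P/n$ shows that
$$c_j+2\lambda(A_{j+1})\le\frac{\lambda(A_j)}n+2\Big(1-\frac1n\Big)\lambda(A_j)=2q\,\lambda(A_j).\tag{5}$$
In particular, every step removes a request. The shares given before step $j$ sum to $n(1-2\rho_j)$. The chosen car therefore has total share at most $1-2\rho_j$ before that step, so no total share ever exceeds 1.

Each car makes its pick-ups at $d$ at time 0. It gives the $h$-th move of each of its routes $P_j$ the deadline $h/\rho_j$, and visits the destinations of these moves in order of deadline. This preserves the order within each route. At most $t$ of its moves have deadline at most $t$, and each takes at most one time unit, so all deadlines are met. By (5) and $\rho_{j+1}=q\rho_j$, the total latency is at most
$$\sum_j\frac{c_j}{\rho_j}\le2q\sum_j\Big(\frac{\lambda(A_j)}{\rho_j}-\frac{\lambda(A_{j+1})}{\rho_{j+1}}\Big)=4q\,\lambda(A_1)\le4\,wait(M^*).\qquad∎$$

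### 5.2 Approximation results for a common start

We use phases of geometrically increasing length, following Blum et al. [3] and Chekuri and Kumar [4]. Let $w_0$ be the smallest positive travel time, and put $T_j=(4/3)^jw_0$. (If all travel times are 0, every allocation is optimal.) A set of requests is *$T$-feasible* for a car if the car can serve all of it within time $T$ from its starting location.

The algorithm has two versions. The balanced version requires a common start. The greedy version applies to all instances and is used in Section 5.3.

**Algorithm 1 (phase algorithm).**

1. Give every request that some car can serve at time 0 to such a car. In the balanced version, the cars take these requests one at a time in cyclic order. All other requests form the *pool*.
2. For $j=0,1,\dots$, until the pool is empty, start phase $j$ with an empty group for every car.
   - *Greedy version.* Each car in turn removes from the pool a largest $T_j$-feasible set of at most $a$ requests. This set is its group.
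   - *Balanced version.* The cars continue to take turns in cyclic order. A car whose group has size $g$ looks for a $T_j$-feasible set of size $g+1$ in the union of its group and the pool. If there is one, it becomes the group, the rest of the union becomes the pool, and the turn passes on. Otherwise the phase ends, and this car keeps the turn.
3. Each car serves its groups in order of phase, returning to its starting location after each group.

In the balanced version, the loads of the cars grow by one in cyclic order. Hence every car ends with exactly $a$ requests.

Let $u_j$ be the size of the pool after phase $j$, and let $u_{-1}$ be its initial size.

**Lemma 10.** *Both versions run in polynomial time for fixed $a$, and satisfy $\sum_{j\ge0}T_j(u_{j-1}-u_j)\le2\,wait(M^*)$. Their output has total latency at most $14\,wait(M^*)$.*

*Proof.* A request $i$ of the initial pool has latency $\ell_i^*\ge w_0$ in $M^*$. Let $j(i)$ be the least $j\ge0$ with $T_j\ge\ell_i^*$, so that $T_{j(i)}\le\frac43\ell_i^*$. Let $o_j$ be the number of these requests with $j(i)>j$.

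Consider the requests with $j(i)\le j$ that remain in the pool after phase $j$. There are at least $u_j-o_j$ of them. Those that $M^*$ gives to car $k$ form a set $A_k$ of at most $a$ requests that is $T_j$-feasible for $k$.

We claim that the group of car $k$ in phase $j$ has size at least $|A_k|$. In the greedy version, $A_k$ was available at the turn of car $k$. In the balanced version, the car that ends the phase has a smallest group, say of size $g$. Because the start is common, its failure to find a set of size $g+1$ implies $|A_k|\le g$. This proves the claim.

Summing over the cars gives $u_{j-1}-u_j\ge u_j-o_j$, that is, $u_j\le(u_{j-1}+o_j)/2$. Once $o_j=0$, the pool at least halves in every phase, so the number of phases is polynomial. Induction on $j$ gives
$$u_j\le\sum_i\min\{1,2^{j(i)-j-1}\}.$$
Summation by parts now yields
$$\begin{aligned}\sum_{j\ge0}T_j(u_{j-1}-u_j)&=T_0u_{-1}+\sum_{j\ge0}(T_{j+1}-T_j)u_j\\&\le\sum_iT_{j(i)}\Big(1+\frac16\sum_{h\ge0}(2/3)^h\Big)=\frac32\sum_iT_{j(i)}\le2\,wait(M^*).\end{aligned}$$
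Finally, a request served in phase $j$ has latency at most $T_j+2\sum_{h<j}T_h\le7T_j$. ∎

**Theorem 11.** *For fixed $a$, $\mathrm{CS}_{lat}$ with a common start has a polynomial-time 14-approximation. If the travel times are also uniform, it has a polynomial-time 8-approximation.*

*Proof.* The first statement is Lemma 10 for the balanced version. With uniform travel times, let each car make all pick-ups at the depot at time 0, and omit the returns between phases. Every move still takes at most one time unit. A request of phase $j$ then has latency at most $\sum_{h\le j}T_h\le4T_j$, and Lemma 10 gives ratio 8. ∎

### 5.3 Approximation results for arbitrary instances

The greedy version may overload cars. We repair this by transferring requests, taking care that no car collects them from many other cars.

**Lemma 12.** *Given a relaxed allocation $M$, one can in polynomial time transfer requests between cars, each request at most once, so that every car ends with $a$ requests and receives requests from at most two other cars. If transferring a request from car $h$ to car $k$ costs $w(d_h,d_k)$, the total cost is at most $(1+2\log_2a)(wait(M)+wait(M^*))$.*

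*Proof.* Call a car *heavy* if it has more than $a$ requests in $M$, and *light* if it has fewer. Consider the transportation problem that ships the surpluses of the heavy cars to the light cars.

Moving each request $i$ from its car $h$ in $M$ to its car $k$ in $M^*$ balances all loads. This move costs at most $w(d_h,t_i)+w(t_i,d_k)$, which is at most the sum of the two latencies of $i$. By the triangle inequality, the transportation problem therefore has value at most $wait(M)+wait(M^*)$.

Take an integral optimal solution whose support is a forest, and root each tree. Let $k$ be a light car, and let $h_1,\dots,h_r$ be its children in order of nondecreasing distance from $d_k$. Together they ship at most $a$ units to $k$, so $r\le a$. Reroute the shipment from $h_j$ to $k$ along
$$h_j\to h_{\lfloor j/2\rfloor}\to h_{\lfloor j/4\rfloor}\to\dots\to h_1\to k.$$
The last step has length at most $w(d_{h_j},d_k)$. There are at most $\log_2a$ other steps, each of length at most $2w(d_{h_j},d_k)$. This proves the cost bound.

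A light car now receives only from its parent and its first child, and sends nothing. A heavy car has at most one parent, so it receives from at most two cars, and at most $a$ units in total. It sends its surplus plus the amount it receives, which is at most its load in $M$. It can therefore make all its shipments using its own original requests. ∎

**Theorem 13.** *For fixed $a$, $\mathrm{CS}_{lat}$ has a polynomial-time $O(\log a)$-approximation, where the hidden constant is absolute.*

*Proof.* Let $M$ be the output of the greedy version, and apply Lemma 12. Car $k$ now has at most three routes from $d_k$ that together cover its requests. One is its own route in $M$. For each car $h$ from which it receives requests, another drives to $d_h$ and follows the route of $h$. By Lemmas 10 and 12, the latencies of all requests on these separate routes sum to at most
$$\big(14+15(1+2\log_2a)\big)\,wait(M^*).$$

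It remains to merge the routes of each car. The car first serves the requests with latency 0. Then, in rounds with $T=w_0,2w_0,4w_0,\dots$, it follows each route up to the last stop reached within time $T$, and returns to $d_k$. On each pass it picks up and drops off those of its unserved requests that this part of the route completes.

The round with parameter $T$ ends by time $12T$. A request with latency $t>0$ on its separate route is served in a round with $T<2t$. Merging thus increases each latency by a factor of at most 24. ∎

## 6 Conclusions

For fixed capacity $a$, the ratio $a$ of the transportation algorithm can be lowered to $O(\log a)$, and to a constant when the cars have a common start. Unless P = NP, no constant below 4 is achievable for all capacities. We close with one extension and two open directions.

**Different speeds and spare seats.** Luo and Spieksma [12] also consider cars with different speeds, and fleets with more seats than requests. Theorem 8 applies to both variants. Equal speeds are a special case of the first. For the second, delete the dummy requests, which does not affect the bounds in Lemmas 6 and 7.

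**The exact threshold without overloading.** Our bounds match only in the first row of Table 1. We do not know whether ratio 4 is achievable with a common start and uniform travel times when every car must serve exactly $a$ requests. Theorem 13 also leaves a gap between 4 and $O(\log a)$ for arbitrary instances.

**Small capacities and single-stop requests.** The reduction needs a large capacity and requests with $s_i\ne t_i$. It gives no new lower bound for $a=2$ or for the case in which each pick-up location equals its drop-off location.
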